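# A Three-Halves Law for Stochastic Gradient Sampling in Discrete Spaces under Finite-Variance Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Discrete Langevin Dynamics (SGDLD) samples a discrete distribution from minibatch estimates of local probability ratios. Its guarantee is asymptotic and assumes bounded ratios. We determine the best worst-case cost of sampling a target $\pi\propto\exp(\mathbb E\psi)$ from such local estimates when each log-ratio has variance at most $\sigma^2$, with $\sigma\ge1$. On bounded-degree state spaces, from a warm start, for large relaxation time $T$ and small total variation error $\delta$, the cost is $\Theta(\sigma^2T^{3/2}/\delta)$ stochastic gradients. The lower bound allows unlimited memory, queries at arbitrary states, and reuse of minibatches. It exceeds the bound given by the known outlier argument by a factor $\sqrt T$. The result extends to every moment $q>1$, up to constants for $q\le2$ and logarithms for $q>2$. We also bound the bias of the SGDLD cache, sharply up to a logarithm, for Barker weights, constant step size, bounded degree and bounded true log-ratios.

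## 1 Introduction

Discrete Langevin Dynamics (DLD) is a continuous time Markov chain whose jump rates depend on the probability ratios between neighboring states (Zanella, 2020; Sun et al., 2023). When the energy is an average over data, these ratios must be estimated from minibatches, and the resulting rates are biased. SGDLD (Anonymous) reduces the bias by caching all estimates made since the last jump. Proposition 4.1 of that paper states that the bias vanishes with the step size, provided the likelihood ratios are bounded.

That result gives no rate, and it does not say what happens when only the variance of the noise is controlled. The second point matters, since the same paper reports jump rates that differ across minibatches by a factor of $10^{30}$. Its authors suggest that variance reduction could improve on their cache.

Existing theory suggests a cost linear in the relaxation time $T$. For uniformly bounded log-ratios, a batch size independent of $T$ suffices (Zhang et al., 2020). For finite-variance gradients in continuous spaces, the known lower bound has the form $\sigma^2T/\delta$ (Chen et al., 2026), and this noise term is tight for smooth strongly log-concave targets in fixed dimension (Ou & Wang, 2026).

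We show that in discrete spaces the worst-case exponent is $3/2$. The earlier bounds force a sampler to wait for one rare outlier. Our construction forces it to collect many outliers, because each reveals only one bit about the target. All our results concern targets $\pi\propto\exp(\mathbb E\psi)$ accessed through local log-ratios. They are arranged as follows:

- Section 3 constructs a state space of degree four on which every sampler needs $\Omega(\sigma^2T^{3/2}/\delta)$ queries, with an analogous bound for each moment $q>1$.
- Section 4 attains this bound from a warm start on bounded-degree spaces. For Barker weights, constant step size $\epsilon$ and true log-ratios at most one, it also shows that the SGDLD cache has bias $O(\sigma^2\sqrt T\,\epsilon\log(1/\epsilon))$.
- Section 6 treats nearly flat targets on a path. There, time-homogeneous samplers that empty their cache at each jump pay $T^{3/2}$ per round trip, while keeping the cache gives a sample at cost linear in $T$.

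## 2 Preliminaries

Constants $C,c>0$ may change from line to line and depend only on their subscripts.

**Stochastic Gradients.** Let $\mathcal X$ be a finite connected graph with neighborhoods $N(x)$ of size at most $D$. The target is $\pi\propto e^{f}$, where $f(x)=\mathbb E_\xi\psi(x,\xi)$. This form covers Bayesian learning and the three applications in the SGDLD paper. Write

$$\Delta_{xy}(\xi)=\psi(y,\xi)-\psi(x,\xi),\qquad \Delta_{xy}=f(y)-f(x).$$

Let $\xi_1,\xi_2,\dots$ be i.i.d. minibatches. A *query* $(x,k)$ returns the stochastic gradient $(\Delta_{xy}(\xi_k))_{y\in N(x)}$. For some $q>1$ and $\sigma\ge1$, we assume

$$\mathbb E|\Delta_{xy}(\xi)-\Delta_{xy}|^q\le\sigma^q\quad\text{for all }x\text{ and }y\in N(x). \tag{1}$$

**Discrete Langevin Dynamics.** The weight function is either $g(a)=\sqrt a$ or the Barker weight $g(a)=a/(1+a)$. Put $\ell(t)=g(e^t)$. In both cases $\log\ell$ is 1-Lipschitz. DLD has rates $R(x,y)=\ell(\Delta_{xy})$ for $y\in N(x)$, jump rate $Z(x)=\sum_{y\in N(x)}R(x,y)$, and Dirichlet form

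$$\mathcal E(u)=\tfrac12\sum_x\sum_{y\in N(x)}\pi(x)R(x,y)(u(y)-u(x))^2.$$

We assume that, for some $\Lambda>0$ and $T\ge1$,

$$\max_xZ(x)\le\Lambda,\qquad \operatorname{Var}_\pi(u)\le (T/\Lambda)\,\mathcal E(u)\quad\text{for all }u. \tag{2}$$

Thus $T$ bounds the relaxation time of the noiseless chain $I+R/\Lambda$, counted in steps.

**Gradient Cache.** At the $m$-th step of a visit to $x$, SGDLD averages the $m$ stochastic gradients of that visit to obtain $\bar\Delta_{xy}$. It jumps to $y$ with probability $\epsilon\,\ell(\bar\Delta_{xy})$, and a jump empties the cache. Expectations are estimated by averaging the visited states with their step sizes as weights.

## 3 Sampling from Noisy Ratios

### 3.1 The Sampling Problem

A sampler is given the graph, the parameters $g,q,\sigma,\Lambda,T$, an accuracy $0<\delta\le1/20$, and a starting distribution $\mu$. An instance $\psi$ is *admissible* if Equations 1 and 2 hold and $\chi^2(\mu\|\pi)\le1$.

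A *$\delta$-sampler* is a randomized adaptive algorithm that, on every admissible instance, halts almost surely and outputs a state whose law is within total variation $\delta$ of $\pi$. Its *cost* is the supremum of its expected number of queries over admissible instances. Our bounds involve

$$A=\big(\sigma^q\sqrt T/\delta\big)^{1/(q-1)},$$

which equals $\sigma^2\sqrt T/\delta$ when $q=2$.

### 3.2 A Hard Distribution

**Example: Lamps with Rare Evidence.** Let $H$ be a 3-regular expander on $\{1,\dots,d\}$. A state $(z,i)$ consists of lamps $z\in\{\pm1\}^d$ and a pointer $i$. Its four neighbors are obtained by moving the pointer along $H$ or by flipping lamp $i$. For hidden signs $s\in\{\pm1\}^d$, let

$$\psi((z,i),\xi)=\frac b2\sum_{j=1}^d s_jB_j(\xi)z_j, \tag{3}$$

where the $B_j(\xi)$ are independent Bernoulli$(r)$ variables. Then $f=\eta\langle s,z\rangle$ with $\eta=br/2$.

Take $q=2$ and $\eta\asymp\delta/\sqrt d$. The relaxation time is $O(d)$, and Equation 1 permits $r\asymp\delta^2/(\sigma^2d)$. Under the target, $\langle s,z\rangle$ has mean of order $\delta\sqrt d$. A nonzero reply reveals a single sign, which can contribute at most one to that mean. A sampler therefore needs about $\delta\sqrt d$ nonzero replies, at a price of $1/r$ queries each.

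### 3.3 Lower Bound

**Theorem 3.1.** *There is an absolute constant $T_0$ with the following property. For either weight function and all $q>1$, $\sigma\ge1$, $T\ge T_0$ and $\delta\le1/20$, there is a 4-regular graph on which, with $\Lambda=6$ and $\mu$ uniform, every $\delta$-sampler has cost at least $c_q\,T(A+\sigma^2)$.*

The proof is in Appendix A.1.

**Remark:** One minibatch may be queried at many states, so the theorem covers control variates and other variance-reduced gradient estimators. It also covers averages with nonnegative normalized weights whose bias is at most $\delta$ for all test functions in $[0,1]$, since drawing one state according to the weights gives a $\delta$-sampler. Finally, Equation 3 satisfies the bounded-ratio assumption of SGDLD, with a large bound.

**Remark:** The pointer serves only to limit each gradient to one informative ratio. If each ratio is charged separately, the same proof applies to product measures on $\{\pm1\}^d$. For $q=2$ and $d\ge4$, it gives a lower bound of $\sigma^2d^{3/2}/(400\delta)$ ratio evaluations.

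## 4 Attaining the Lower Bound

### 4.1 Relative Errors in the Rate Matrix

Adding up errors over $T$ steps would require accuracy $\delta/T$ in each step. Relative accuracy $\delta/\sqrt T$ is in fact enough, even when the errors destroy reversibility.

**Lemma 4.1.** *Assume Equation 2. Let $\tilde R$ be a rate matrix with $|\tilde R(x,y)-R(x,y)|\le\eta R(x,y)$ for $x\ne y$, where $\eta^2T\le1/4$. Then $\rho_t=\rho_0e^{t\tilde R}$ satisfies*

$$\chi^2(\rho_t\|\pi)\le e^{-\Lambda t/(2T)}\chi^2(\rho_0\|\pi)+4\eta^2T.$$

*In particular, the stationary law of $\tilde R$ is within total variation $\eta\sqrt T$ of $\pi$.*

The proof is in Appendix A.2.

### 4.2 A Clipped Sampler

Each step first locates the log-ratios roughly with a robust pilot estimate. It then corrects the proposed rate using clipped batch means. Define $c_j(a)$ by the Taylor expansion

$$\ell(a+t)/\ell(a)=1+\sum_{j\ge1}c_j(a)t^j.$$

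Put $p=\max\{2,q/(q-1)\}$ and $m=\lceil\log_2(1/\delta)\rceil$. Let $k$ be the least odd integer above $4\log(30DTm/\delta)$. For a sufficiently large $C_q$, the batch sizes are

$$n_0=\lceil C_q\sigma^p\rceil,\qquad n(\eta)=\Big\lceil C_q\Big((\sigma^q/\eta)^{1/(q-1)}+\sigma^2\log(2/\eta)\Big)\Big\rceil.$$

**Algorithm 1** (one step from $x$ at accuracy $\eta$; every query uses a fresh minibatch)

1. For each $y\in N(x)$, let $a_y$ be the median of $k$ batch means of $\Delta_{xy}(\xi)$, each of size $n_0$. This takes $kn_0$ queries in total.
2. Propose $y$ with probability $\ell(a_y)/(2\Lambda)$. Stay at $x$ with the remaining probability, or if these numbers sum to more than one.
3. Draw $J\ge1$ with $\mathbb P(J=j)=2^{-j}$.
4. For $i\le J$, let $W_i$ be a batch mean of $\Delta_{xy}(\xi)-a_y$ of size $n(\eta)$, clipped to $[-1/8,1/8]$.
5. Move to $y$ with probability $\frac23\big(1+2^Jc_J(a_y)W_1\cdots W_J\big)$.

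The sampler starts from one draw of $\mu$ and runs $m$ phases. Phase $j$ performs a Poisson$(15T)$ number of steps at accuracy $\eta_j=2^{-j}/(3\sqrt T)$. The last state is the output.

**Theorem 4.2.** *For either weight function and all $q>1$, this procedure is a $\delta$-sampler of cost at most*

$$C_q\,T\big(A+\sigma^p\log(DT/\delta)\log(1/\delta)\big).$$

The proof is in Appendix A.3. For $q\le2$ we have $A=\sigma^p(\sqrt T/\delta)^{1/(q-1)}$, which absorbs the logarithmic term when $D$ is fixed. Together with Theorem 3.1, this gives the main result.

**Corollary 4.3.** *Fix $D\ge4$ and $1<q\le2$. For $\sigma\ge1$, $T\ge T_0$ and $\delta\le1/20$, the optimal cost of a $\delta$-sampler, in the worst case over $\Lambda$, $\mu$ and graphs of degree at most $D$, is*

$$\Theta\Big(T\big(\sigma^q\sqrt T/\delta\big)^{1/(q-1)}\Big).$$

*For $q=2$ this is $\Theta(\sigma^2T^{3/2}/\delta)$. For fixed $q>2$ the cost is of order $T(A+\sigma^2)$, up to a factor $\log(T/\delta)\log(1/\delta)$ on the second term.*

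### 4.3 A Rate for the Gradient Cache

The original cache has a comparable guarantee at stationarity, and it needs no uniform bound on the minibatch ratios.

**Proposition 4.4.** *Assume Equation 1 with $q=2$, Equation 2, Barker weights, and $|\Delta_{xy}|\le1$ on all edges. Run SGDLD with constant step size $\epsilon\le1/(2D)$. Its long-run occupation law $\pi_\epsilon$ exists and satisfies*

$$\|\pi_\epsilon-\pi\|_{TV}\le C_D\,\sigma^2\sqrt T\,\epsilon\log(1/\epsilon).$$

The proof is in Appendix A.4. Section 6 shows that at most the logarithm can be removed.

**Remark:** The proposition does not extend to Polyak steps $h/\hat Z$, with $\hat Z$ computed from the cache and $h\in(0,1]$ fixed. Take two states, and let $\Delta_{01}(\xi)$ be bounded above with finite variance and a polynomial lower tail. The first weight of each visit to state 0 is $h/\ell(\Delta_{01}(\xi))$, which has infinite mean. At state 1 the weights are bounded, and visits last $1/h$ steps on average. By the strong law of large numbers, the weighted average converges to the point mass at state 0.

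## 5 Related Work

The closest results concern continuous spaces. Chatterji et al. (2022) proved oracle lower bounds for stochastic gradient sampling. Chen et al. (2026) hid a shift of a Gaussian of variance $T$ in a rare outlier. Under a $q$-th moment bound, they obtained a lower bound that reads $\sqrt T A$ in our notation. Ou & Wang (2026) showed that this noise term is tight for $q=2$ in fixed dimension. We take the outlier mechanism from this line of work and combine it with independent hidden signs, a device familiar from stochastic optimization (Agarwal et al., 2012). The new step is to show that a sampler must see many outliers, which raises the bound to $TA$ for the discrete oracle. Our graph is a lamplighter graph; relaxation times of such graphs were studied by Peres & Revelle (2004).

For minibatch Metropolis–Hastings, Zhang et al. (2020) proved a per-step batch size lower bound for exact stateless methods with bounded differences. Johndrow et al. (2020) limit the speedup of subsampling chains in terms of the dataset size. Neither gives a cost superlinear in the relaxation time for all samplers.

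The ingredients of our upper bound have precedents. Algorithm 1 combines the median of means (Nemirovsky & Yudin, 1983), randomly truncated series (see Lyne et al., 2015), and clipping before an unbiased acceptance coin (Chen et al., 2026). General perturbation bounds lose a full factor of $T$ (Negrea & Rosenthal, 2017), while Lin et al. (2023) obtained a square-root dependence for graphical models. Lemma 4.1 is a jump-process version of the $\chi^2$ computation used for Langevin diffusions with inexact drift (see Lee et al., 2022).

## 6 Case Study: The Price of Emptying the Cache

Memory does not improve the worst case, since Algorithm 1 keeps no data between steps. It can help greatly on a particular graph.

Consider the path $\{1,\dots,3L\}$ with $L\ge8$. Call an instance *nearly flat* if it satisfies Equation 1 and $\max f-\min f\le1$. Comparison with simple random walk gives Equation 2 with $T\asymp L^2$. Put $A_L=(\sigma^qL/\delta)^{1/(q-1)}$.

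A *cache-emptying sampler* runs the same procedure at every visit to $x$, independently of the past. The procedure queries fresh minibatches at $x$, assigns the visit a nonnegative weight, and moves to a neighbor. It may depend on $x$ arbitrarily. We require that, on each instance, all moves have positive probability and all mean weights are finite and positive. The weighted averages then converge to a law $\hat\pi$.

**Theorem 6.1.** *Let $1<q\le2$, $\sigma\ge1$ and $\delta\le1/144$.*

*(a) An algorithm that retains its batch means samples every nearly flat instance to total variation $\delta$ with at most $C_qLA_L$ queries.*

*(b) Suppose a cache-emptying sampler has $\|\hat\pi-\pi\|_{TV}\le\delta$ on every nearly flat instance. Then on the instance $\psi\equiv0$, a round trip from $L$ to $2L+1$ and back takes at least $c_qL^2A_L$ queries in expectation.*

The proof is in Appendix A.5. For $q=2$, the two costs are of order $\sigma^2L^2/\delta$ and $\sigma^2L^3/\delta$.

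The sampler of Proposition 4.4 is cache-emptying, and its round trip on $\psi\equiv0$ takes $6L(L+1)/\epsilon$ steps in expectation. By part (b), its worst-case bias is at least $c\min\{1,\sigma^2L\epsilon\}$. This matches Proposition 4.4 up to the logarithm.

## 7 Discussion

Under a variance bound alone, the worst-case cost of sampling from local ratios, on bounded-degree spaces and from a warm start, grows as $T^{3/2}$. Better caches, nonreversible moves and variance-reduced gradients cannot lower this exponent, although they can help on particular graphs.

Our results leave three cases open. The lower bound does not cover an oracle that compares two distant states on one minibatch at unit cost, because one such comparison tests many lamps at once. Estimating a single prescribed expectation may also be cheaper than sampling. Finally, we have not treated the quenched models of the SGDLD paper, in which the expectation lies outside the exponential.

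## References

A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58, 2012.

Anonymous. Stochastic gradient discrete Langevin dynamics. Manuscript under double-blind review.

N. Chatterji, P. Bartlett, and P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 28, 2022.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

J. Johndrow, N. Pillai, and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.

H. Lee, J. Lu, and Y. Tan. Convergence for score-based generative modeling with polynomial complexity. *NeurIPS*, 2022.

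N. Lin, Y. Liu, and A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246, 2023.

A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann, and D. Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science*, 30, 2015.

S. Nagaev. Large deviations of sums of independent random variables. *Annals of Probability*, 7, 1979.

J. Negrea and J. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. arXiv:1702.07441, 2017.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

Y. Peres and D. Revelle. Mixing times for random walks on finite lamplighter groups. *Electronic Journal of Probability*, 9, 2004.

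H. Sun, H. Dai, B. Dai, H. Zhou, and D. Schuurmans. Discrete Langevin samplers via Wasserstein gradient flow. *AISTATS*, 2023.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

G. Zanella. Informed proposals for local MCMC in discrete spaces. *Journal of the American Statistical Association*, 115, 2020.

R. Zhang, A. F. Cooper, and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*, 2020.

## A Deferred Proofs

We use three published facts. First, cubic expanders exist (see Hoory et al., 2006). That is, there is $\kappa\ge1$ such that for every even $d\ge4$, some 3-regular graph $H$ on $d$ vertices satisfies

$$\operatorname{Var}_{\rm unif}(v)\le\frac\kappa d\sum_i\sum_{j\sim i}(v_i-v_j)^2\quad\text{for all }v. \tag{4}$$

Next, let $S_n$ be a sum of $n$ independent centered variables with $q$-th absolute moments at most $\sigma^q$. The inequalities of von Bahr & Esseen (1965) and Fuk–Nagaev (Nagaev, 1979) state that

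$$\mathbb E|S_n|^q\le2n\sigma^q\qquad(1<q\le2), \tag{5}$$

$$\mathbb P(|S_n|\ge t)\le C_qn\sigma^qt^{-q}+2e^{-c_qt^2/(n\sigma^2)}\qquad(q\ge2,\ t>0). \tag{6}$$

### A.1 Proof of Theorem 3.1

Let $T_0=432\kappa$, and let $d$ be the largest even integer with $108\kappa d\le T$. Then $d\ge4$ and $d\ge T/(216\kappa)$. Use the graph of Section 3.2, with $H$ as in Equation 4. For $0<\theta\le1/2$, put $\eta=\theta/\sqrt d\le1/4$ and $\pi_s(z,i)\propto e^{\eta\langle s,z\rangle}$. Under $\pi_s$, the pointer is uniform and the variables $s_jz_j$ are independent with mean $\tanh\eta$.

**Admissibility of the targets.** For uniform $\mu$,

$$\chi^2(\mu\|\pi_s)=(\cosh\eta)^{2d}-1\le e^{\theta^2}-1\le1.$$

All log-ratios are at most $1/2$ in absolute value. Hence all rates lie in $[1/3,4/3]$, and $Z\le6$.

Given $u$, let $\bar u(z)$ be its average over the pointer, and let $z^i$ be $z$ with lamp $i$ flipped. With expectations under $\pi_s$, define

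$$V=\mathbb E(u-\bar u)^2,\qquad E_1=\mathbb E\sum_{j\sim i}(u(z,i)-u(z,j))^2,\qquad E_2=\mathbb E(u(z,i)-u(z^i,i))^2.$$

Then $E_1+E_2\le6\mathcal E(u)$, and Equation 4 gives $V\le\kappa E_1$. The Efron–Stein inequality gives

$$\operatorname{Var}(\bar u)\le\tfrac d4\,\mathbb E(\bar u(z)-\bar u(z^i))^2\le\tfrac{3d}4(V+E_2+2V).$$

In the last step we inserted $u(z,i)$ and $u(z^i,i)$, and used $\pi_s(z,i)\le2\pi_s(z^i,i)$. Therefore

$$\operatorname{Var}(u)=V+\operatorname{Var}(\bar u)\le3d(V+E_2)\le18\kappa d\,\mathcal E(u)\le(T/6)\,\mathcal E(u).$$

This is Equation 2 with $\Lambda=6$.

**A test function.** Let $F_s(z,i)=\sin(\langle s,z\rangle/\sqrt d)$ and $t=1/\sqrt d\le1/2$. By independence,

$$\mathbb E_{\pi_s}F_s=\operatorname{Im}\big(\cos t+\mathrm i\tanh\eta\,\sin t\big)^d.$$

This power has modulus at least $(1-t^2/2)^d\ge1/2$ and argument $\alpha=d\arctan(\tanh\eta\,\tan t)$. We have $\tanh\eta\in[0.97\eta,\eta]$, $\tan t\in[t,1.1t]$, and $\arctan w\in[0.99w,w]$ for $0\le w\le0.14$. Thus $\alpha\in[0.9\theta,1.1\theta]$ and $\sin\alpha\ge0.8\theta$. It follows that

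$$\mathbb E_{\pi_s}F_s\ge2\theta/5. \tag{7}$$

**The term $TA$.** Take $\theta=10\delta$, and use Equation 3 with

$$b=(\sigma^q/(4\eta))^{1/(q-1)}\ge1,\qquad r=2\eta/b\le1/2.$$

A query $((z,i),k)$ returns three zeros and the value $-bs_iz_iB_i(\xi_k)$. Equation 1 holds because

$$b^q\,\mathbb E|B_i-r|^q\le b^q\,\mathbb E|B_i-r|\le2rb^q=\sigma^q.$$

So the instance is admissible for every $s$.

Run a $\delta$-sampler of cost $Q$ with $s$ uniformly random. Let $Y$ be its output, and let $K$ be the set of pointer positions at which it received a nonzero reply. Each query reads one variable $B_i(\xi_k)$. A variable read for the first time equals one with probability $r$, conditionally on the past. Summing over queries gives $\mathbb E|K|\le rQ$.

Now fix the sampler's private randomness and all the variables $B_i(\xi_k)$. The run is then a decision tree in $s$ that reads exactly the signs in $K$. Given its leaf, $Y=(z,i)$ is determined, and the remaining signs are independent and uniform. The conditional mean of $F_s(Y)$ is therefore

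$$\sin\Big(t\sum_{j\in K}s_jz_j\Big)(\cos t)^{d-|K|}\le|K|/\sqrt d.$$

Hence $\mathbb EF_s(Y)\le rQ/\sqrt d$. On the other hand, Equation 7 and the accuracy guarantee give $\mathbb EF_s(Y)\ge2\theta/5-2\delta=\theta/5$. Combining the two,

$$Q\ge\frac{\theta\sqrt d}{5r}=\frac{db}{10}=\frac d{10}\Big(\frac{\sigma^q\sqrt d}{40\delta}\Big)^{1/(q-1)}\ge c_qTA.$$

**The term $T\sigma^2$.** This is a standard two-point argument. Take $\theta=1/2$ and

$$\psi_\pm((z,i),\xi)=\sum_jz_j\big(\pm\eta+\sigma_0G_j(\xi)/2\big),$$

where the $G_j$ are independent standard Gaussians and $\sigma_0=\sigma/\|G_1\|_q$. Both instances are admissible. By Equation 7 and symmetry, their targets are at total variation distance at least $1/5$. The two output laws are thus at distance at least $1/10$.

Each newly read variable has law $\mathcal N(\pm2\eta,\sigma_0^2)$ and contributes relative entropy $8\eta^2/\sigma_0^2=2/(d\sigma_0^2)$. The chain rule and Pinsker's inequality give $2Q/(d\sigma_0^2)\ge2/100$, so $Q\ge c_qT\sigma^2$. Averaging the two lower bounds proves the theorem. □

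### A.2 Proof of Lemma 4.1

Let $u=\rho_t/\pi$ and $v=\chi^2(\rho_t\|\pi)=\operatorname{Var}_\pi(u)$. Reversibility of $R$ and the Cauchy–Schwarz inequality give

$$\begin{aligned}v'&=2\sum_{x\ne y}\pi(x)u(x)\tilde R(x,y)(u(y)-u(x))\\&\le-2\mathcal E(u)+2\eta\sum_{x\ne y}\pi(x)R(x,y)\,u(x)\,|u(y)-u(x)|\\&\le-2\mathcal E(u)+2\eta\sqrt{\Lambda(1+v)}\sqrt{2\mathcal E(u)}\\&\le-\mathcal E(u)+2\eta^2\Lambda(1+v).\end{aligned}$$

By Equation 2 and $\eta^2T\le1/4$, we get $v'\le-\Lambda v/(2T)+2\eta^2\Lambda$. Grönwall's inequality proves the first claim. For the second, start at stationarity, let $t\to\infty$, and use $\|\rho-\pi\|_{TV}\le\frac12\sqrt{\chi^2(\rho\|\pi)}$. □

### A.3 Proof of Theorem 4.2

**The coin.** We claim that $|c_j(a)|\le2^j$. For the square root weight, $c_j=2^{-j}/j!$. For the Barker weight,

$$\frac{\ell(a+t)}{\ell(a)}=\frac1{1-w(1-e^{-t})},\qquad w=\frac1{1+e^a}\in(0,1).$$

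Its coefficients are bounded in absolute value by the coefficients $d_j$ of $1/(2-e^t)$. These satisfy $d_0=1$ and $d_j=\sum_{i=1}^jd_{j-i}/i!$. Since $e^{1/2}-1<1$, induction gives $d_j\le2^j$.

It follows that $|2^Jc_JW_1\cdots W_J|\le2^{-J}\le1/2$, so line 5 defines a probability. Given the pilot and the proposal, the $W_i$ are i.i.d. and independent of $J$. The acceptance probability is therefore

$$\tfrac23\,\ell(a_y+\mathbb EW_1)/\ell(a_y). \tag{8}$$

**The pilot.** Call the pilot *good* if $|a_y-\Delta_{xy}|\le1/16$ for all $y\in N(x)$. One batch mean misses this accuracy with probability at most $1/8$, by Equation 5 for $q\le2$ and by Chebyshev's inequality for $q>2$. By Hoeffding's inequality and a union bound, the pilot is bad with probability at most $De^{-k/4}$.

Consider the ideal process in which each pilot is drawn conditionally on being good. The expected number of steps is $15Tm$. The real and ideal processes can thus be coupled to agree except with probability $15TmDe^{-k/4}\le\delta/2$.

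**The rates.** Fix a good pilot. The proposal probabilities sum to at most $e^{1/16}Z(x)/(2\Lambda)<1$. Let $n=n(\eta)$, and let $S_n$ be the centered sum in the batch defining $W_1$. Then

$$|a_y+\mathbb EW_1-\Delta_{xy}|\le\mathbb E\big(|S_n|/n-\tfrac1{16}\big)_+\le C_q\big(\sigma^qn^{1-q}+e^{-c_qn/\sigma^2}\big)\le\eta/2.$$

For $q\le2$, the middle inequality follows from Equation 5. For $q>2$, it follows by integrating Equation 6 and using $n\ge\sigma^2$. The last inequality holds by the choice of $n(\eta)$.

By Equation 8, the step moves to $y$ with probability $\ell(a_y+\mathbb EW_1)/(3\Lambda)$. Since $\log\ell$ is 1-Lipschitz, this is within relative error $\eta$ of $R(x,y)/(3\Lambda)$. The same holds after averaging over good pilots.

**The phases.** Phase $j$ of the ideal process has the law of a continuous time chain run for time $5T/\Lambda$, with rates within relative error $\eta_j$ of $R$. Let $v_j$ be the $\chi^2$ divergence from $\pi$ after this phase. Lemma 4.1 gives

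$$v_j\le e^{-5/2}v_{j-1}+\tfrac49\,4^{-j}\le\tfrac18v_{j-1}+\tfrac12\,4^{-j}.$$

Since $v_0\le1$, induction gives $v_m\le4^{-m}\le\delta^2$. The ideal output is within total variation $\delta/2$ of $\pi$, so the real output is within $\delta$.

Finally, $\mathbb EJ=2$, so the cost is at most $15T\sum_{j\le m}(kn_0+2n(\eta_j))$. The terms $(\sigma^q/\eta_j)^{1/(q-1)}$ grow geometrically and sum to at most $C_qA$. The remaining terms sum to at most $C_q\,m\,\sigma^p\log(DT/\delta)$. □

### A.4 Proof of Proposition 4.4

Fix $x$ and $y\in N(x)$, and let $\tau$ be the length of a visit to $x$. Let $S_m$ be the sum of the first $m$ centered observations of $\Delta_{xy}$, and put $z_m=S_m/m$. The visit ends with a move to $y$ with probability

$$P(x,y)=\epsilon\sum_{m\ge1}\mathbb E\big[1_{\tau\ge m}\,\ell(\Delta_{xy}+z_m)\big].$$

Since $|\ell'|,|\ell''|\le1$, the $m$-th expectation differs from $R(x,y)\mathbb P(\tau\ge m)$ by at most

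$$e_m=\big|\mathbb E[1_{\tau\ge m}z_m]\big|+\mathbb E[1_{\tau\ge m}z_m^2].$$

Choose $m_0=\lceil C\epsilon^{-1}\log(1/\epsilon)\rceil$ so that $e^{-\epsilon m/27}\le1/m$ for all $m\ge m_0$. We may assume $\sigma^2\le m_0$, since otherwise the claim is trivial.

**Terms with $m\le m_0$.** Conditionally on the minibatches, the probability that $\tau\ge m$ is a product of $m-1$ survival factors in $[0,1]$. The $j$-th factor differs from $1-\epsilon Z(x)$ by at most $\epsilon D\sigma/\sqrt j$ in $L^2$. The product therefore differs from a constant by at most $2\epsilon D\sigma\sqrt m$ in $L^2$. Since $\mathbb Ez_m=0$ and $\|z_m\|_2\le\sigma/\sqrt m$, we obtain

$$e_m\le2\epsilon D\sigma^2+\sigma^2/m.$$

These terms sum to at most $C_D\sigma^2\log(1/\epsilon)$.

**Terms with $m>m_0$.** Suppose $\max_{j\le m}|S_j|\le m/2$. Then each step $j\in[m/2,m)$ has jump probability at least $\epsilon\ell(-2)\ge\epsilon/9$, and there are at least $m/3$ such steps. Kolmogorov's inequality gives

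$$\mathbb P(\tau\ge m)\le e^{-\epsilon m/27}+4\sigma^2/m\le5\sigma^2/m.$$

Thus $\mathbb E(\tau\wedge m)\le m_0+5\sigma^2\log(m/m_0)\le10\sqrt{mm_0}$. By optional stopping,

$$\mathbb E[1_{\tau\ge m}S_m^2]\le\mathbb ES_{\tau\wedge m}^2\le10\sigma^2\sqrt{mm_0}.$$

The Cauchy–Schwarz inequality now yields

$$e_m\le C\sigma^2\big(m_0^{1/4}m^{-5/4}+m_0^{1/2}m^{-3/2}\big).$$

These terms sum to at most $C\sigma^2$.

**Conclusion.** Since $\sum_me_m<\infty$ and $P(x,y)\le1$, we have $\mathbb E\tau<\infty$, and

$$|P(x,y)/\epsilon-R(x,y)\,\mathbb E\tau|\le C_D\sigma^2\log(1/\epsilon).$$

Also $\mathbb E\tau\ge1/(\epsilon D)$ and $R(x,y)\ge1/4$. The rates $\tilde R(x,y)=P(x,y)/(\epsilon\,\mathbb E_x\tau)$ therefore have relative error at most $\eta=C_D\sigma^2\epsilon\log(1/\epsilon)$.

The cache is emptied at each jump, so the visited states form an irreducible Markov chain with kernel $P$. Let $\nu$ be its stationary law. By the ergodic theorem, $\pi_\epsilon(x)\propto\nu(x)\mathbb E_x\tau$, which is the stationary law of $\tilde R$. If $\eta\sqrt T\le1/2$, Lemma 4.1 completes the proof. Otherwise the bound $2\eta\sqrt T$ holds trivially. □

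### A.5 Proof of Theorem 6.1

**Part (a).** Estimate each $\Delta_{x,x+1}$ by an independent batch mean of size $n$. Sum these means along the path to form $\hat f$, and output a draw from the law proportional to $e^{\hat f}$. Normalize $f(1)=\hat f(1)=0$. The error $u=\hat f-f$ is a martingale in $x$, so Doob's inequality and Equation 5 give

$$\mathbb E\|u\|_\infty^q\le C_qL\sigma^qn^{1-q}.$$

For a set $S$, let $h(t)$ be its probability under the law proportional to $e^{f+tu}$. Then

$$h'(t)=\operatorname{Cov}_t(1_S,u),\qquad h''(t)=\mathbb E_t\big[(1_S-h(t))(u-\mathbb E_tu)^2\big].$$

So $|h'|\le\|u\|_\infty$ and $|h''|\le\|u\|_\infty^2$, which gives

$$|h(1)-h(0)-h'(0)|\le\min\{2\|u\|_\infty,\|u\|_\infty^2\}\le2\|u\|_\infty^q.$$

The term $h'(0)$ is linear in $u$ and has mean zero. The total variation error is thus at most $C_qL\sigma^qn^{1-q}$, and $n=\lceil C_qA_L\rceil$ suffices.

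**Part (b).** Consider first the instance $\psi\equiv0$. Let $P$ be the kernel of moves, and let $n_x$ be the mean number of queries per visit to $x$. Let $V_x$ be the mean number of visits to $x$ in a round trip, excluding the final arrival. The round trip costs $Q=\sum_xV_xn_x$, which we may assume is finite.

A round trip crosses each edge equally often in both directions, so we can define conductances

$$w_x=V_xP(x,x+1)=V_{x+1}P(x+1,x).$$

Starting from $L$, the probability of reaching $2L+1$ before returning is $1/V_L$. The effective conductance between these two states is therefore one, which means $\sum_{x=L}^{2L}1/w_x=1$.

For $x$ in the middle third $\{L+1,\dots,2L\}$, define

$$\lambda_x=\frac{n_x}{P(x,x-1)}+\frac{n_x}{P(x,x+1)}=V_xn_x\Big(\frac1{w_{x-1}}+\frac1{w_x}\Big).$$

The Cauchy–Schwarz inequality gives $\sum_x\sqrt{\lambda_x}\le\sqrt{2Q}$. Hence at most $L/4$ of these states have $\lambda_x>32Q/L^2$. At least $L-1-L/2\ge L/4$ edges inside the middle third avoid all such states. Choose $k=\lceil L/4\rceil$ of these edges.

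Now define a second instance. Put

$$\theta=144\delta\le1,\qquad \eta=\theta/k\le1/2,\qquad b=(\sigma^q/(2\eta))^{1/(q-1)}\ge1,\qquad r=\eta/b.$$

Let $\psi$ increase by $bB_e(\xi)$ across each chosen edge $e$, with independent Bernoulli$(r)$ variables $B_e$, and let it be constant across all other edges. Since $2rb^q=\sigma^q$, this instance is nearly flat. It has $f=0$ on the first third $I_1$ and $f=\theta$ on the last third $I_3$.

Couple a visit to $x$ under the two instances by using the same private randomness. The visits agree unless some reply is nonzero, which has probability at most $2rn_x$. At endpoints of chosen edges, both transition probabilities therefore change by a relative amount at most

$$\zeta=64rQ/L^2.$$

At all other states, the transition probabilities and mean weights are unchanged.

The law $\hat\pi$ is proportional to the stationary law of the moves times the mean weights. By detailed balance, the ratio $\hat\pi(I_3)/\hat\pi(I_1)$ changes only through the product

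$$\prod_{x=L}^{2L}\frac{P(x,x+1)}{P(x+1,x)},$$

in which at most $4k$ probabilities change. If $\zeta\le1/2$, the logarithm of the ratio thus changes by at most $8k\zeta$.

The logarithm of $\pi(I_3)/\pi(I_1)$ changes by $\theta$. Both thirds have mass at least $1/9$ under both targets, so $|\log(\hat\pi(I)/\pi(I))|\le18\delta$ in each of the four cases. Consequently

$$8k\zeta\ge\theta-72\delta=\theta/2.$$

This inequality also holds trivially if $\zeta>1/2$. Substituting $\theta=kbr$ and the definition of $\zeta$ gives

$$Q\ge\frac{bL^2}{1024}\ge\frac{L^2}{1024}\Big(\frac{\sigma^qL}{1152\,\delta}\Big)^{1/(q-1)}=c_qL^2A_L.\qquad\square$$
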